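# THE GUARANTEED CONVERGENCE REGION OF THE LIFTED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real nonlinear systems evaluated by $N$ subfunctions, with arbitrary dimensions and dependencies. The data are the values and Jacobians of the subfunctions at a starting point, where the lifted Jacobian is invertible, and a Euclidean Lipschitz bound for each Jacobian. We determine what can be guaranteed for all programs sharing these data. The initial residuals from which the full-step lifted Newton method must converge form, up to absolute constants, the ball of a canonical seminorm. For the existence of a solution we obtain the exact threshold. Comparing the two shows that the lifted method is optimal up to an absolute factor among methods that find a nearby solution, and up to a factor $O(\log N)$ among all methods. In particular, lifting every intermediate variable loses at most $O(\log N)$ against the best choice of nodes. This order is attained by a discretized heat equation with gradient nonlinearity, whereas the loss from not lifting can be exponential in $N$.

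**Key words.** lifted Newton method, multiple shooting, Kantorovich theorem, region of convergence, robust solvability

**AMS subject classifications.** 65H10, 65H20, 65L10, 47H11

## 1. Introduction.

Newton's method often behaves better when the intermediate results of a function evaluation are treated as unknowns. For boundary value problems this is the idea of multiple shooting [14, 16]. Albersmeyer and Diehl [1] extended it to general programs under the name "lifting" and showed that it adds little to the cost of an iteration. Their convergence analysis covers chains of scalar functions near a solution, where lifting can help or harm depending on the signs of the curvatures. For general programs they left open when lifting pays and which variables should be lifted.

Later work has answered parts of this question. Baumgärtner, Messerer, and Diehl [3] proved that Gauss–Newton single and multiple shooting have the same asymptotic linear rate. Lampel and Sager construct liftings from local contraction coefficients [8] and compare strategies numerically [9]. Convergence radii in a prescribed norm follow from Kantorovich-type arguments [13]; see [11] for a recent application to whole trajectories. On the side of existence, Dvijotham, Nguyen, and Turitsyn [6] give solvability regions for quadratic systems that are tight within a constant factor for solutions confined to a small ball, and they identify the choice of norm as an open issue. These results do not say how large the guaranteed convergence region really is, or whether another lifting or another algorithm could do much better.

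In this paper we answer both questions in the worst-case sense. We fix the values and Jacobians of all subfunctions at the starting point, assume that the lifted Jacobian is invertible there, and multiply given Lipschitz bounds for the Jacobians by a common factor $t$. Let $t_{\rm lift}$ be the threshold in $t$ below which the full-step lifted Newton method converges for every program with these data. Let $t_{\rm sol}$ be the threshold below which every such program has a solution. We construct numbers $\gamma(\beta)$ and $\sigma$ from the data, where $\beta$ represents the first Newton step, and prove

$$
\frac1{2\gamma(\beta)}\le t_{\rm lift}\le\frac{64}{\gamma(\beta)},\qquad t_{\rm sol}=\frac1\sigma .
$$

The first statement is a Kantorovich theorem with a converse, and its constants depend on neither the dimensions nor the computational graph. The second is an existence theorem whose threshold cannot be improved for any data.

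We then compare the two thresholds. If a solution is guaranteed within $R\ge1$ times the length of the first step, measured by $\gamma$, then $t\le64\ln(5R)\,t_{\rm lift}$. With no restriction on its location, $t\le22\ln(8N+1)\,t_{\rm lift}$, where $N$ is the number of subfunctions. Both logarithms are necessary. Indeed, there are programs on which the nonlifted method tolerates a multiple of $\ln N$ times the curvature that the lifted method does.

Section 2 fixes the setting. Section 3 treats convergence, section 4 existence, and section 5 their comparison. Section 6 contains the extreme examples, and section 7 concludes. One estimate needed in section 4 is derived in the appendix.

## 2. Programs with given first order data.

As in [1], we want to solve $F(u)=0$, where $F:\mathbb R^{n_u}\to\mathbb R^{n_u}$ is evaluated by a program

$$
x_i=f_i(u,x_1,\dots,x_{i-1}),\quad 1\le i\le m,\qquad F(u)=f_N(u,x_1,\dots,x_m),
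$$

with vector valued nodes $x_i$ and $N=m+1$. Put $z=(u,x)$. The lifted Newton method is Newton's method with full steps for

$$
G(z)=\big(f_1(z)-x_1,\ \dots,\ f_m(z)-x_m,\ f_N(z)\big)=0 .
$$

The starting point $z^0$ is arbitrary, so the nodes may come from a function evaluation or from the user. **Throughout, $J=G'(z^0)$ is assumed invertible.** We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for the associated operator norms.

**2.1. The class of programs.** Expand the subfunctions as

$$
f_i(z^0+s)=f_i(z^0)+f_i'(z^0)s+E_i\,\psi_i(P_is).
$$

Here $E_i$ and $P_i$ are given matrices, and $P_i$ reads only variables on which $f_i$ may depend. The *data* are $z^0$ and all $f_i(z^0)$, $f_i'(z^0)$, $E_i$, $P_i$. For $t>0$, let $\mathcal C(t)$ be the class of programs with these data whose remainders $\psi_i$ are everywhere defined $C^1$ maps satisfying

$$
\psi_i(0)=0,\qquad\psi_i'(0)=0,\qquad\|\psi_i'(a)-\psi_i'(a')\|\le t\,|a-a'| . \tag{2.1}
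$$

For example, if $P_i$ selects the arguments of $f_i$ and $E_i=L_iI$, then $\mathcal C(1)$ consists of all programs in which $f_i'$ has Lipschitz constant at most $L_i$. An affine subfunction is described by $E_i=0$, $P_i=0$.

Let $t_{\rm sol}$ be the supremum of those $t$ for which every program in $\mathcal C(t)$ has a zero. For a set $S$ of nodes, consider Newton's method with only these nodes lifted, started from the corresponding components of $z^0$. Let $t_S$ be the supremum of those $t$ for which it is well defined and converges to a zero for every program in $\mathcal C(t)$. We write $t_{\rm lift}$ when $S$ contains all nodes and $t_{\rm non}$ when $S$ is empty. Clearly $t_S\le t_{\rm sol}$. In formulas for thresholds, $1/0=\infty$.

**2.2. A normal form.** Stack the $P_i$ into a matrix $P$, let $E=\operatorname{diag}(E_i)$, and set

$$
b=-J^{-1}G(z^0),\qquad M=-J^{-1}E,\qquad\beta=Pb,\qquad A=PM .
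$$

With $\psi(w)=(\psi_i(w_i))_i$ we have

$$
J^{-1}G(z^0+s)=s-b-M\psi(Ps). \tag{2.2}
$$

Through $w=Ps$ and $s=b+M\psi(w)$, the zeros of $G$ correspond to those of

$$
\Phi(w)=w-\beta-A\psi(w).
$$

The Newton iterates correspond as well. We have $\det(I-M\psi'P)=\det(I-A\psi')$, and the lifted step reads

$$
s^{k+1}=b+M\big(\psi(w^k)+\psi'(w^k)(w^{k+1}-w^k)\big),\qquad w^k=Ps^k .
$$

Multiplication by $P$ gives the Newton step for $\Phi$, and $s^k$ converges if and only if $w^k$ does. It therefore suffices to study $\Phi$, with $w^0=0$ and $w^1=\beta$.

## 3. Convergence analysis of the lifted Newton method.

**3.1. A seminorm determined by the data.** For a seminorm $\nu$ on the vectors $w=(w_1,\dots,w_N)$, define

$$
(\mathcal T\nu)(w)=\max\big\{\nu(Av):\ |v_i|\le|w_i|^2\text{ for all }i\big\}^{1/2}.
$$

Let $K_\nu=\{y:\langle y,w\rangle\le\nu(w)\text{ for all }w\}$. This set is compact and $\nu$ is its support function. Exchanging the two maxima gives

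$$
(\mathcal T\nu)(w)^2=\max_{y\in K_\nu}\sum_i|(A^Ty)_i|\,|w_i|^2 . \tag{3.1}
$$

Thus $\mathcal T\nu$ is a seminorm. It is *monotone*, meaning that it is a nondecreasing function of the lengths $|w_i|$. The Cauchy–Schwarz inequality also gives

$$
\nu(Av)\le(\mathcal T\nu)(w)\,(\mathcal T\nu)(w')\quad\text{if }|v_i|\le|w_i||w_i'|\text{ for all }i. \tag{3.2}
$$

The map $\mathcal T$ preserves order, and $\mathcal T(c\nu)=\sqrt c\,\mathcal T\nu$. The norm $\nu_0(w)=(1+\|A\|)|w|$ satisfies $\mathcal T\nu_0\le\nu_0$. Hence $\nu_k=\mathcal T^k\nu_0$ decreases to a monotone seminorm

$$
\gamma=\lim_{k\to\infty}\nu_k .
$$

By Dini's theorem the convergence is uniform on compact sets, so

$$
\mathcal T\gamma=\gamma. \tag{3.3}
$$

Any norm $\nu$ is equivalent to $\nu_0$, so $\mathcal T^k\nu\to\gamma$ too. In particular,

$$
\gamma\le\nu\quad\text{for every norm }\nu\text{ with }\mathcal T\nu\le\nu. \tag{3.4}
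$$

The construction is a quadratic counterpart of the extremal norms for families of matrices due to Rota and Strang [15] and Barabanov [2].

**3.2. Convergence for small residuals.** We use Kantorovich's theorem in the following form [13, section 12.6]. Suppose that $\Phi'(0)=I$, that $\Phi'$ is $t$-Lipschitz with respect to a norm $\nu$, and that $h'=t\,\nu(\Phi(0))\le1/2$. Then the Newton iterates from $0$ are well defined and converge to a zero $w^*$, with

$$
t\,\nu(w^k-w^*)\le2^{-k}(2h')^{2^k}.
$$

Since $\gamma$ may have a kernel, we approximate it by norms. For $n\ge1$ and $0<\varepsilon<1$, put

$$
\nu=\max_{0\le j\le n}a_j\nu_j,\qquad a_n=1,\qquad a_j=\varepsilon^{2^{n-1-j}}\quad(j<n).
$$

This is a norm with $\gamma\le\nu\le\max(\nu_n,\varepsilon\nu_0)$. From $a_j\le a_{j+1}^2$, $\nu_{n+1}\le\nu_n$, and (3.2), we obtain $\nu(Av)\le\nu(w)\nu(w')$ whenever $|v_i|\le|w_i||w_i'|$. By (2.1), $\Phi'$ is therefore $t$-Lipschitz with respect to $\nu$.

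If $h=t\gamma(\beta)<1/2$, we can make $h'=t\nu(\beta)$ arbitrarily close to $h$. Kantorovich's theorem then gives convergence, and its error bound holds with $\gamma,h$ in place of $\nu,h'$.

**3.3. Failure for large residuals.** Now let $h=t\gamma(\beta)\ge64$. We build the remainders while the iteration runs, in the manner of a resisting oracle [12].

We use radial functions $\psi_i(a)=g_i(|a|)$, where $g_i(0)=g_i'(0)=0$ and $g_i'$ is $t$-Lipschitz. They satisfy (2.1). Indeed, for a unit vector $e$, the Hessian of $\langle e,\psi_i\rangle$ has, almost everywhere, the eigenvalues $\langle e,g_i''\rangle$ and $\langle e,g_i'\rangle/|a|$, both of modulus at most $t$.

Let

$$
\rho_i^k=\max_{l\le k}|w_i^l|,\qquad\rho^{-1}=\rho^0=0,\qquad d^k=\rho^k-\rho^{k-1}.
$$

Since $\gamma$ depends only on block lengths, we can apply it to these vectors. Across the interval $[\rho_i^{k-1},\rho_i^k]$, we let $g_i$ change by a vector $a_i^k$ with

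$$
|a_i^k|\le t\,(d_i^k)^2/16 .
$$

The change takes place on one half of the interval, along two parabolic arcs of equal width with zero slope at the outer ends. On the other half $g_i$ is constant. Then $|g_i''|\le t$ and $|g_i'|\le t\,d_i^k/4$ on the interval.

The Newton step from $w^k$ does not depend on which half is used. We therefore postpone this choice until $w^{k+1}$ is known, and take a half whose interior does not contain $|w_i^{k+1}|$. Beyond all intervals constructed, $g_i$ is continued as a constant.

It remains to choose $a^k$. Let $D=\psi'(w^k)$. Because of the postponed choice, $D_i=0$ whenever $|w_i^k|\ge\rho_i^{k-2}$. Hence in every case $\|D_i\|\le t\rho_i^{k-2}/4$, and $D$ does not depend on $a^k$. If $I-AD$ is singular, we put $a^k=0$ and stop, since the method has broken down. Otherwise the step has the form

$$
(I-AD)w^{k+1}=\bar w+Aa^k ,
$$

with $\bar w$ independent of $a^k$. By (3.3) we can choose $a^k$ with $\gamma(Aa^k)=t\gamma(d^k)^2/16$. Replacing $a^k$ by $-a^k$ if necessary, we also have $\gamma(\bar w+Aa^k)\ge\gamma(Aa^k)$. By (3.2),

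$$
\Big(1+\frac t4\gamma(\rho^{k-2})\Big)\gamma(w^{k+1})\ge\frac t{16}\gamma(d^k)^2 .
$$

For $r_k=t\gamma(\rho^k)$ this gives

$$
r_{k+1}\ge\frac{(r_k-r_{k-1})^2}{16+4r_{k-2}},\qquad r_{-1}=r_0=0,\quad r_1=h .
$$

Put $q_k=r_k/r_{k-1}$. Then $q_2\ge4$ and $q_3\ge9$. For $k\ge3$ we have $r_{k-2}\ge64$, and so

$$
q_{k+1}\ge\tfrac4{17}\,(1-1/q_k)^2\,q_kq_{k-1}.
$$

It follows that $q_4\ge6.5$ and, by induction, that $q_k\ge6.5$ for all $k\ge3$. Thus $r_k\to\infty$ and the iterates are unbounded. We have proved the following theorem.

**THEOREM 1** (guaranteed convergence region). *Let $J$ be invertible and $h=t\gamma(\beta)$.*

(a) *If $h<1/2$, then for every program in $\mathcal C(t)$ the lifted Newton iterates are well defined and converge to a zero $z^*$, with*

$$
t\,\gamma\big(P(z^k-z^*)\big)\le2^{-k}(2h)^{2^k}.
$$

(b) *If $h\ge64$, then for some program in $\mathcal C(t)$ the lifted Newton method meets a singular Jacobian or has unbounded iterates.*

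*In particular, $1/(2\gamma(\beta))\le t_{\rm lift}\le64/\gamma(\beta)$.*

Since $\beta$ is linear in $G(z^0)$ and $A$ does not depend on it, the theorem places the set of safe initial residuals between two balls of one seminorm.

Weighted maximum norms, which correspond to componentwise majorants, cannot replace $\gamma$. Take $x_i=\psi_i(u_i)$ and $F=u-\mathbf 1-Hx$, where $H$ is an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$, and start at zero. Applying (3.4) to the $\ell^4$ norm gives $\gamma(\beta)\le m^{1/4}$. For $\nu(w)=\max_i|w_i|/W_i$, the condition $\mathcal T\nu\le\nu$ forces $m^{-1/2}\sum_{j\le m}W_j^2\le W_i$ for $i\le m$, and hence $\nu(\beta)\ge m^{1/2}$.

## 4. The exact threshold for the existence of a solution.

We now ask when all programs in $\mathcal C(t)$ have a zero, however it is found. This is a nonlinear relative of the question answered by the structured singular value [5]. Define

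$$
c(y)=\sum_{i=1}^N\frac{|y_i|^2}{|(A^Ty)_i|},\qquad
\sigma=\sup_{y\ne0}\frac{2\langle y,\beta\rangle}{c(y)} . \tag{4.1}
$$

In the sum, $0/0=0$ and $a/0=\infty$ for $a>0$. Vectors with $c(y)=\infty$ contribute zero to the supremum. Since $|y|\le\|A\|c(y)$ whenever $c(y)$ is finite, we have $0\le\sigma<\infty$.

**4.1. An obstruction.** Given $y$, put $\eta=A^Ty$ and consider the quadratic remainders

$$
\psi_i^y(a)=\frac t2\,|a|^2\,\frac{\eta_i}{|\eta_i|},
$$

with $\psi_i^y=0$ if $\eta_i=0$. They satisfy (2.1). If $w$ is a zero of the corresponding $\Phi$, then

$$
\langle y,\beta\rangle=\sum_i\Big(\langle y_i,w_i\rangle-\frac t2|\eta_i||w_i|^2\Big). \tag{4.2}
$$

Maximizing each term over $w_i$ bounds the right side by $c(y)/(2t)$. Hence, if $t\sigma>1$, one of these programs has no zero. We show next that there is no other obstruction.

**4.2. A bounded region that solutions cannot leave.** Let $t\sigma<1$. If a block column of $A$ vanishes, the corresponding remainder influences no argument. We delete that block row and column and repeat as long as possible. This does not increase $\sigma$, because a vector $y$ for the smaller system can be extended by zeros. The deleted blocks can afterward be recovered by substitution in reverse order. If no block remains, substitution alone solves the equations below. So we may assume that no block column of $A$ is zero.

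Choose $t_1>t$, $\varepsilon>0$, and an even integer $p\ge2$ with

$$
t_1\sigma+2\varepsilon N\|A\|^2t_1^2<1,\qquad N^{1/p}\,t<t_1 . \tag{4.3}
$$

For a vector $v$ of remainder values put $w=\beta+Av$ and

$$
\theta_i(v)=\frac{2|v_i|}{|w_i|^2+\varepsilon},\qquad\Theta(v)=\Big(\sum_i\theta_i(v)^p\Big)^{1/p}.
$$

Roughly, $\Theta(v)$ is the curvature needed to make $w$ a solution. The function $\Theta$ is continuous, and it is smooth and positive for $v\ne0$. Fix $t_0>0$ smaller than both $t_1$ and $\min_{|v|=1}\Theta(v)$.

An approximate critical point of $\Theta$ yields a test vector for (4.1). In the appendix we use this to prove that, for some $\delta>0$,

$$
(1+|v|)\,|\nabla\Theta(v)|\ge\delta\qquad\text{whenever }t_0\le\Theta(v)\le t_1 . \tag{4.4}
$$

The weight $1+|v|$ is that of Cerami's compactness condition [4], and we use it in the usual deformation argument.

If $t_0\le\Theta(v)\le t_1$, follow the flow $\dot v=-\nabla\Theta/|\nabla\Theta|^2$ for the time $\Theta(v)-t_0$. Along the flow $\Theta$ decreases at unit rate, and $|\dot v|\le(1+|v|)/\delta$. So the flow exists for this time, and its endpoint $\pi(v)$ satisfies

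$$
1+|v|\le e^{t_1/\delta}\,(1+|\pi(v)|). \tag{4.5}
$$

Setting $\pi(v)=v$ where $\Theta(v)\le t_0$ gives a continuous map from $\{\Theta\le t_1\}$ to $\{\Theta\le t_0\}$.

Let $\Omega$ be the connected component of the open set $\{\Theta<t_1\}$ that contains $0$. The set $\pi(\Omega)$ is connected, contains $0$, and misses the unit sphere. It therefore lies in the unit ball, and (4.5) shows that $\Omega$ is bounded. On its boundary, $\Theta=t_1$.

**4.3. Continuation to a solution.** For a program in $\mathcal C(t)$ consider

$$
v-\tau^{-1}\psi\big(\tau(\beta+Av)\big)=0,\qquad0\le\tau\le1 .
$$

The left side extends continuously to the identity at $\tau=0$. Every solution satisfies $|v_i|\le t|w_i|^2/2$, hence $\Theta(v)\le N^{1/p}t<t_1$. So there is none on $\partial\Omega$.

The continuation theorem of Leray and Schauder [10] states that a continuous homotopy on the closure of a bounded open set, with no zeros on the boundary and nonzero degree, has a compact connected set of zeros meeting both $\tau=0$ and $\tau=1$. It applies here with degree one. Restore the deleted blocks, which depend continuously on $(v,\tau)$, and put $s=\tau(b+Mv)$. By (2.2),

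$$
G(z^0+s)=(1-\tau)\,G(z^0). \tag{4.6}
$$

This establishes the following result.

**THEOREM 2** (exact solvability threshold). *Let $J$ be invertible and let $\sigma$ be given by (4.1).*

(a) *If $t\sigma<1$, then every program in $\mathcal C(t)$ has a zero. It is joined to $z^0$ by a compact connected set of solutions of the Newton homotopy (4.6).*

(b) *If $t\sigma>1$, then some program in $\mathcal C(t)$ with quadratic remainders has no zero.*

*In particular, $t_{\rm sol}=1/\sigma$.*

For a single scalar equation, $\gamma(\beta)=|A\beta|$ and $\sigma=2|A\beta|$. Parts (a) of Theorems 1 and 2 then both reduce to Kantorovich's condition, and the constant $1/2$ in Theorem 1 cannot be increased.

## 5. Comparison with other liftings and other methods.

We now show that if $h=t\gamma(\beta)$ is large, the zeros of a suitable program are far away or absent. We may assume $\gamma(\beta)>0$.

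**5.1. An extremal sequence and its adjoints.** By (3.3) there are vectors $\omega^k$ with

$$
\omega^0=\beta/\gamma(\beta),\qquad\omega^{k+1}=Av^k,\qquad|v_i^k|\le|\omega_i^k|^2,\qquad\gamma(\omega^k)=1 .
$$

Suppose $y^{k+1}\in K_\gamma$ satisfies $\langle y^{k+1},\omega^{k+1}\rangle=1$, and put

$$
\lambda_i^{k+1}=|(A^Ty^{k+1})_i|,\qquad y_i^k=\lambda_i^{k+1}\omega_i^k . \tag{5.1}
$$

Then

$$
\sum_i\lambda_i^{k+1}|\omega_i^k|^2=1 . \tag{5.2}
$$

Indeed, the sum is at least $\langle A^Ty^{k+1},v^k\rangle=1$, and it is at most $\gamma(\omega^k)^2$ by (3.1). Thus $\langle y^k,\omega^k\rangle=1$. Moreover $y^k\in K_\gamma$, by the Cauchy–Schwarz inequality and (3.1).

We can start this backward recursion at any index. Since $K_\gamma$ is compact, a diagonal argument gives an infinite sequence $y^k\in K_\gamma$ satisfying (5.1) and (5.2) for all $k\ge0$. In particular, $\langle y^0,\beta\rangle=\gamma(\beta)$. Define

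$$
\Lambda_i=\max_{k\ge1}4^{-k}\lambda_i^k,\qquad Y_i=\sum_{k\ge0}4^{-k}|y_i^k| .
$$

If $\Lambda_i=0$, then $Y_i=0$, and block $i$ will make a nonpositive contribution to (4.2). We omit such blocks from the sums below. Minkowski's inequality with (5.2), and (3.1), give respectively

$$
\Big(\sum_i\frac{Y_i^2}{\Lambda_i}\Big)^{1/2}\le\sum_{k\ge0}4^{-k}2^{k+1}=4,\qquad\sum_i\Lambda_i|w_i|^2\le\frac{\gamma(w)^2}3 . \tag{5.3}
$$

**5.2. A random obstruction.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$, and put

$$
y=y^0+\sum_{k\ge1}4^{-k}\xi_k\,y^k,\qquad\eta=A^Ty .
$$

Then $|y_i|\le Y_i$ and $\mathbb E\langle y,\beta\rangle=\gamma(\beta)$.

For each $i$, choose an index $k$ attaining $\Lambda_i$. Let $\chi_i$ be the component of $\eta_i/\Lambda_i$ in the direction of $(A^Ty^k)_i$. Then $|\eta_i|\ge\Lambda_i|\chi_i|$. Also, $\chi_i$ is the sum of $\xi_k$ and a variable independent of $\xi_k$, so its density is at most $1/2$. For $\varepsilon>0$ this implies

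$$
\mathbb P(|\chi_i|<\varepsilon)\le\varepsilon,\qquad
\mathbb E\big[|\chi_i|^{-1};\,|\chi_i|\ge\varepsilon\big]\le\int_\varepsilon^{1+\varepsilon}\frac{da}a=\ln(1+1/\varepsilon).
$$

Let $B=\{i:|\chi_i|<\varepsilon\}$, and let $w$ be any zero for the remainders $\psi^y$. In (4.2) we maximize the terms with $i\notin B$ and apply the Cauchy–Schwarz inequality and (5.3) to the others. This yields

$$
\langle y,\beta\rangle\le\frac Q{2t}+\sqrt{\frac{Q'}3}\;\gamma(w),\qquad
Q=\sum_{i\notin B}\frac{Y_i^2}{\Lambda_i|\chi_i|},\quad Q'=\sum_{i\in B}\frac{Y_i^2}{\Lambda_i}. \tag{5.4}
$$

By (5.3), $\mathbb EQ\le16\ln(1+1/\varepsilon)$ and $\mathbb EQ'\le16\varepsilon$.

*Nearby solutions.* Suppose that every program in $\mathcal C(t)$ has a zero with $\gamma(w)\le R\gamma(\beta)$, where $R\ge1$. Insert this bound in (5.4), take expectations, and divide by $\gamma(\beta)$:

$$
1\le\frac{8\ln(1+1/\varepsilon)}h+4R\sqrt{\varepsilon/3}.
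$$

For $\varepsilon=1/(24R^2)$ the last term is below $1/2$. Hence $h\le16\ln(1+24R^2)\le32\ln(5R)$.

*Arbitrary solutions.* Suppose only that every program in $\mathcal C(t)$ has a zero, and take $\varepsilon=1/(8N)$. Let $\mathcal E$ be the event that $B$ is empty for both $\xi$ and $-\xi$. Its probability is at least $3/4$. By symmetry, $\mathbb E[\langle y,\beta\rangle;\mathcal E]=\gamma(\beta)\,\mathbb P(\mathcal E)$. On $\mathcal E$ we have $Q'=0$, so (5.4) gives

$$
\tfrac34\,\gamma(\beta)\le\frac{8\ln(8N+1)}t .
$$

Hence $h\le11\ln(8N+1)$.

Together with $t_{\rm lift}\ge1/(2\gamma(\beta))$, these estimates give the following theorem.

**THEOREM 3** (near optimality of full lifting). *Let $J$ be invertible.*

(a) *Let $R\ge1$. If every program in $\mathcal C(t)$ has a zero $z$ with $\gamma(P(z-z^0))\le R\gamma(\beta)$, then*

$$
t\le64\ln(5R)\;t_{\rm lift}.
$$

(b) *For every set $S$ of lifted nodes,*

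$$
t_S\le t_{\rm sol}\le22\ln(8N+1)\;t_{\rm lift}.
$$

Both parts use only the existence of zeros. They therefore also limit what damping, trust regions, continuation, or higher derivatives can guarantee. The zero found in Theorem 1(a) lies within $R=2$, and for any fixed $R$ the factor in part (a) is independent of the program.

## 6. Two extreme examples.

In both examples $z^0=0$, and the nodes agree with a function evaluation at $u^0=0$. The lifted and nonlifted methods thus take the same first step in $u$.

**6.1. A boundary value problem.** The first example is a quantitative form of the familiar instability of single shooting [14, 16]. Let $m\ge2$, $x_0=u$, $x_i=(p_i,q_i)\in\mathbb R^2$, and

$$
x_i=(p_{i-1}/2,\ 2q_{i-1})+\psi_i(x_{i-1}),\qquad F(u)=(p_0-1,\ q_m).
$$

To compute $Av$, we solve the linear recursion forward in $p$ and backward in $q$. This gives $|(Av)_i|\le3\max_j|v_j|$. Also $|\beta_i|\le1$. By (3.4) with $\nu(w)=3\max_i|w_i|$, we have $\gamma(\beta)\le3$ and hence $t_{\rm lift}\ge1/6$.

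For the nonlifted method take

$$
\psi_1(p,q)=(0,\ tp^2/2),\qquad\psi_m(p,q)=(0,\ g(q)-2q),\qquad g(q)=\frac{2q}{\sqrt{1+(tq/2)^2}},
$$

and let the other remainders vanish. Since $|g''|\le t$, this program lies in $\mathcal C(t)$. The first step gives $u^1=(1,0)$, where $q_{m-1}=2^{m-3}t$. Afterward $p_0$ stays equal to $1$, and $q_{m-1}$ is an affine function of $q_0$. It therefore follows the Newton map of $g$, which is $q\mapsto-t^2q^3/4$. This diverges when $|q|>2/t$. Consequently $t_{\rm non}\le2^{2-m/2}$.

**6.2. A heat equation with gradient nonlinearity.** Let $\ell\ge1$ be an integer, $n=4\ell^2$, and $\varphi(a)=\max(-1,\min(a,1))$. A *sweep* maps a scalar input $a$ to the output $q_0^n$ of the explicit scheme

$$
\begin{aligned}
q_j^0&=a\,\varphi\big((j-n/2)/\ell\big),&&0\le j\le n,\\
q_j^{k+1}&=\frac{q_j^k+q_{j+1}^k}2+\psi_{j,k}\Big(\frac{q_{j+1}^k-q_j^k}2\Big),&&0\le j<n-k .
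\end{aligned}
$$

The nodes are the $q_j^k$ with $k\ge1$. Our program applies two sweeps in succession to $u$, each with its own remainders. If $a_2$ is the second output, it returns

$$
F(u)=u-1-a_2/8 .
$$

Thus $N=n(n+1)+1\le(2\ell+1)^4$.

*The nonlifted method.* Let $H_r=1+\frac12+\dots+\frac1r$ and $H_0=0$. We claim that the scheme preserves the inequalities

$$
|q_j-q_l|\le\frac{H_{|j-l|}}{2t}\qquad\text{for all }j,l. \tag{6.1}
$$

The argument is a discrete version of Kruzhkov's two-point comparison [7]. Suppose that (6.1) holds in one row, and let $r=j-l\ge1$. Put

$$
\mu=\frac{q_j+q_{j+1}-q_l-q_{l+1}}2,\qquad
\alpha_\pm=\frac{(q_{j+1}-q_j)\pm(q_{l+1}-q_l)}2,\qquad
\delta=\frac{H_r}{2t}-\mu .
$$

The difference of entries $j$ and $l$ in the next row is at most $\mu+\frac t4(\alpha_+^2+\alpha_-^2)$. So it suffices to show $\alpha_+^2+\alpha_-^2\le4\delta/t$. Applying (6.1) to the four differences $\mu\pm\alpha_-$ and $\mu\pm\alpha_+$ gives

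$$
|\alpha_-|\le\delta,\qquad-\delta+\frac1{2tr}\le\alpha_+\le\delta+\frac1{2t(r+1)} .
$$

In particular, $\delta\ge1/(4tr(r+1))$. If $\delta\le1/(2t)$, then

$$
\alpha_+^2+\alpha_-^2\le3\delta^2+\frac1{2t^2(r+1)^2}\le\frac{3\delta}{2t}+\frac{2\delta}t .
$$

If $\delta>1/(2t)$, then (6.1) for neighboring entries gives $\alpha_+^2+\alpha_-^2\le1/(4t^2)\le\delta/t$. The same argument applies to $-q$, which proves the claim.

Now take $t=H_{2\ell}/8$. Since $H_r/r$ is decreasing, the initial row satisfies (6.1) whenever $|a|\le2$. All arguments of the remainders then have modulus at most $1/(4t)$, so $|\psi_{j,k}'|\le1/4$ at these arguments. The two partial derivatives of each update are thus nonnegative and sum to one.

It follows that on $[-2,2]$ every node is a $1$-Lipschitz function of the input and vanishes at $0$. This applies to both sweeps in turn. Hence $|F'-1|\le1/8$ on $[-2,2]$, and $F$ has a zero in $[8/9,8/7]$. Each Newton step multiplies the error by at most $2/7$ in modulus, so the iterates from $0$ remain in $[0,2]$ and converge. Therefore

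$$
t_{\rm non}\ge\frac{H_{2\ell}}8\ge\frac{\ln N}{32}.
$$

*The lifted method.* Let $X$ be binomial with parameters $n$ and $1/2$, and put $Z=(X-n/2)/\ell$. With zero remainders, a sweep has output $a\,\mathbb E\varphi(Z)=0$. Hence $F'(0)=1$ and $J$ is invertible.

Let $d_{j,k}$ be the arguments of the remainders in this linear sweep for $a=1$. Adding $v_{j,k}$ to the update of $q_j^{k+1}$ changes the output by $\pi_{j,k}v_{j,k}$, where $\pi_{j,k}=2^{-(n-k-1)}\binom{n-k-1}j$. Sum the identities

$$
\tfrac12\big((q_j^k)^2+(q_{j+1}^k)^2\big)=(q_j^{k+1})^2+d_{j,k}^2
$$

with these weights. The sum telescopes and gives

$$
V:=\sum_{j,k}\pi_{j,k}\,d_{j,k}^2=\mathbb E\varphi(Z)^2\ge\mathbb E\big(Z^2-Z^4/4\big)\ge\tfrac14 ,
$$

because $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$.

Let $e^1$ and $e^2$ be the vectors with entries $d_{j,k}$ in the first and second sweep, respectively, and zeros elsewhere. Then $\beta=e^1$. If $v$ is the entrywise square of $e^1$, the part of $Av$ in the second sweep is $Ve^2$. If $v$ is the entrywise square of $e^2$, the part of $Av$ in the first sweep is $(V/8)e^1$. Every monotone seminorm $\nu$ therefore satisfies

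$$
(\mathcal T\nu)(e^1)^2\ge\nu(e^2)/4,\qquad(\mathcal T\nu)(e^2)^2\ge\nu(e^1)/32 .
$$

Choose $\kappa>0$ with $\nu_0(e^1)\ge\kappa/8$ and $\nu_0(e^2)\ge\kappa/16$. By induction the same inequalities hold for $\nu_k$ with $\kappa^{2^{-k}}$ in place of $\kappa$. Hence $\gamma(\beta)\ge1/8$, and Theorem 1(b) gives $t_{\rm lift}\le512$.

We collect the results of the two examples.

**THEOREM 4** (gain and loss from lifting).

(a) *For every $m\ge2$, the data of section 6.1 satisfy $t_{\rm lift}\ge1/6$ and $t_{\rm non}\le2^{2-m/2}$.*

(b) *For every $\ell\ge1$, the data of section 6.2 satisfy $t_{\rm lift}\le512$ and $t_{\rm non}\ge(\ln N)/32$.*

*Thus the order $\ln N$ in Theorem 3(b) is best possible, even for the comparison with the nonlifted method alone.*

The order $\ln R$ in Theorem 3(a) is also necessary. In section 6.2 all entries of $A$ have modulus at most $1$, and the zero found there satisfies $|w|\le2\sqrt N$. Hence $\gamma(w)\le\nu_0(w)\le32N^{3/2}\gamma(\beta)$, so the hypothesis of Theorem 3(a) holds with $R=32N^{3/2}$ and $t\ge(\ln N)/32$.

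## 7. Conclusion.

For programs with given first order data and curvature bounds, we have determined the guaranteed convergence region of the lifted Newton method up to absolute constants, and the threshold for guaranteed solvability exactly. This settles the choice of nodes in the worst-case sense. Lifting all of them can enlarge the tolerated curvature exponentially, and the largest possible loss against any other choice is of order $\log N$.

The results concern whole classes of programs. An individual program may do better, for example through the cancellation of curvatures described in [1]. We have not optimized the constants, and we do not claim that $\gamma$ or $\sigma$ can be evaluated efficiently. For unconstrained and equality constrained optimization, the lifted SQP method of [1] is a lifted Newton method for the optimality conditions, so Theorem 1(a) applies whenever its subfunctions satisfy (2.1). Our converse statements use remainders that need not come from a Lagrangian. Whether they hold within that smaller class remains open.

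## Appendix. Proof of the gradient estimate (4.4).

Suppose that (4.4) fails. Then there is a sequence of points $v$, whose index we suppress, and positive numbers $r$ such that

$$
\Theta(v)\to\theta\in[t_0,t_1],\qquad|\nabla\Theta(v)|\le r,\qquad r\,(1+|v|)\to0 .
$$

**Approximate multipliers.** Put

$$
\lambda_i=\frac{2(\theta_i/\Theta)^{p-1}}{|w_i|^2+\varepsilon},\qquad
\zeta_i=\lambda_i\frac{v_i}{|v_i|},\qquad y_i=\lambda_i\theta_iw_i .
$$

All three are zero if $v_i=0$. Differentiation gives $\nabla\Theta=\zeta-A^Ty$. From the definitions,

$$
\langle\zeta,v\rangle=\Theta,\qquad\langle y,w\rangle=2\Theta-\varepsilon\sum_i\lambda_i\theta_i . \tag{A.1}
$$

Using $\theta_i\le\Theta$ and $\theta_i|w_i|^2\le2|v_i|$, we also have

$$
\sum_i\frac{|y_i|^2}{\lambda_i}\le2\Theta^2,\qquad|y_i|^2\le2\Theta\lambda_i^2|v| . \tag{A.2}
$$

Let $\bar\lambda=\sum_i\lambda_i$. Then $|y|^2\le2\Theta^2\bar\lambda$, and

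$$
\bar\lambda\le\sqrt N\,|\zeta|\le\sqrt{2N}\,\|A\|\,\Theta\,\bar\lambda^{1/2}+\sqrt N\,r .
$$

Hence $\bar\lambda\le2N\|A\|^2\Theta^2+2\sqrt N\,r$. Since $\beta=w-Av$, (A.1) gives

$$
\langle y,\beta\rangle=\Theta-\varepsilon\sum_i\lambda_i\theta_i+\langle\nabla\Theta,v\rangle
\ge\theta\big(1-2\varepsilon N\|A\|^2\theta^2\big)-o(1). \tag{A.3}
$$

**Removing small denominators.** The denominators $|(A^Ty)_i|$ in $c(y)$ may vanish even when $\lambda_i>0$, so we perturb $y$. Since no block column of $A$ is zero, there is a fixed unit vector $e$ with $\kappa=\min_i|(A^Te)_i|>0$.

Consider the $N+1$ vectors $y+jre$, $0\le j\le N$. For each $i$, at most one of them satisfies $|(A^T(y+jre))_i|<\kappa r/2$. So one of them, call it $\tilde y$, satisfies

$$
|\tilde y-y|\le Nr,\qquad|(A^T\tilde y)_i|\ge\max\{\kappa r/2,\ \lambda_i-Cr\}\quad\text{for all }i,
$$

where $C=1+N\|A\|$.

Fix $L>C$. By (A.2), a block with $\lambda_i\le Lr$ contributes to $c(\tilde y)$ at most

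$$
\frac{4r}\kappa\big(2\Theta L^2|v|+N^2\big),
$$

which tends to zero. By Minkowski's inequality and (A.2), the remaining blocks together contribute at most

$$
\frac{\big(\sqrt2\,\Theta+N\sqrt{r/L}\big)^2}{1-C/L}.
$$

Passing to the limit along the sequence and then letting $L\to\infty$, we obtain $\limsup c(\tilde y)\le2\theta^2$.

**The contradiction.** By (4.1), $2\langle\tilde y,\beta\rangle\le\sigma\,c(\tilde y)$. With (A.3), this gives in the limit

$$
1\le\theta\sigma+2\varepsilon N\|A\|^2\theta^2 .
$$

Since $\theta\le t_1$, this contradicts (4.3). Hence (4.4) holds. ∎
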